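# The exact speed-up from swapping the operators in Douglas–Rachford and Davis–Yin splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas–Rachford splitting (DRS) and Davis–Yin splitting (DYS) each come in two variants, depending on which resolvent is evaluated first. We determine how much faster one variant can be than the other on a single, arbitrary problem. For DRS, we prove that suitably initialized runs of the two variants stay forever within $\sqrt2$ times the initial residual of each other, up to a reflection. Hence, on every problem, the variants have the same sublinear rate with the same leading constant, and slow linear rates agree to first order. An equivalence of the runs was previously known only when one operator is affine. For DYS with step size $\alpha$ and a $1/L$-cocoercive term, the order does matter. We show that the largest factor by which a swap can improve a slow linear rate without overshoot is exactly $(\sqrt2+\sqrt{\alpha L})/(\sqrt2-\sqrt{\alpha L})$, which is $3+2\sqrt2$ at $\alpha=1/L$. Monotone inclusions in $\mathbb R^4$ approach this factor. Convex minimization problems in $\mathbb R^2$ approach the factor $(8+\alpha L)/(8-\alpha L)$ from every starting point.

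**Mathematics Subject Classification:** 47H05 · 65K05 · 90C25

## 1 Introduction

We consider splitting methods for the monotone inclusion

$$\text{find } x\in\mathcal H \text{ such that } 0\in Ax+Bx+Cx, \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $A$ and $B$ are maximally monotone, and $C$ is $1/L$-cocoercive. The main example is the minimization of $f+g+h$, where $f$ and $g$ are closed convex proper (CCP) and $h$ is convex and $L$-smooth. There $A=\partial f$, $B=\partial g$ and $C=\nabla h$. With a step size $\alpha\in(0,2/L)$, Davis–Yin splitting (DYS) [6] iterates

$$\begin{aligned} p^k&=J_{\alpha B}(z^k),\\ x^k&=J_{\alpha A}(2p^k-z^k-\alpha Cp^k),\\ z^{k+1}&=z^k+x^k-p^k.\end{aligned} \tag{DYS}$$

The case $C=0$ is Douglas–Rachford splitting (DRS) [9].

Exchanging $A$ and $B$ gives a second algorithm for the same problem. Nguyen, Suh, Jiang and Ma [11] asked whether this choice affects the speed of convergence. For the ergodic primal–dual gap after $K$ iterations, they showed that both DRS variants have the worst-case constant $1/(K+1)$. For DYS with $\alpha=1/L$, one variant has the constant $1/(K+1)$, while that of the other lies in $(1/(K+1),1/K]$. This suggests that the order is irrelevant for DRS and becomes relevant once a smooth term is present.

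These constants are worst cases over a whole class of problems, and they are at most one iteration apart. They do not say whether, on a given problem, a swap can save half of the iterations or almost all of them. We answer this question. Fix an instance of (1.1). Let $\varphi(K)$ be the factor by which $K$ iterations of (DYS) reduce the distance to the fixed-point set from the least favorable starting point, and let $\varphi'(K)$ be the same quantity for the swapped method. With $\sigma=\sqrt{\alpha L/2}$, we prove that

$$\varphi(K+m)\le\frac{\varphi'(K)+\sigma}{1+\sigma\varphi'(K)}+\frac{22}{(1-\sigma^2)\sqrt m}\qquad\text{for all }K,m\ge1.$$

The only assumption is that (1.1) has a solution.

**Contributions.**

- For DRS, we show that a reflected resolvent maps the iterates of one variant to those of the other, with an error that does not accumulate (Theorem 3.2). On every instance, the two variants therefore share their sublinear rates, constants included, and their slow linear rates agree to first order (Corollary 3.4). This extends the equivalence results of [2, 14] from the affine case to all maximally monotone operators.
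- For DYS, we prove the inequality above (Theorem 4.2). It implies that a swap changes the time needed to halve the error by at most a constant factor, and never changes a sublinear exponent. For slow linear convergence without overshoot, the factor is at most $(1+\sigma)/(1-\sigma)$ (Corollary 4.3), and this constant is exact (Theorem 4.4).
- We show that a constant-factor speed-up already occurs in convex minimization, from every starting point (Theorem 4.5). At $\alpha=1/L$ the factor is $9/7$. We do not determine the exact constant for this subclass.

**Outline.** Section 2 fixes notation, reviews earlier work and defines the performance measures. Section 3 compares the two variants of DRS. Section 4 compares the two variants of DYS and gives the extremal examples. Section 5 concludes.

## 2 Background material and prior work

### 2.1 Basic concepts and notation

We use the terminology of [1]. From now on we absorb the step size into the operators, so $A,B,C$ stand for $\alpha A,\alpha B,\alpha C$. With $\ell=\alpha L$, cocoercivity reads

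$$\langle Cx-Cy,x-y\rangle\ge\ell^{-1}\|Cx-Cy\|^2 .$$

We set

$$\sigma=\sqrt{\ell/2},\qquad \beta=\frac{\ell}{2-\ell}=\frac{\sigma^2}{1-\sigma^2},\qquad \chi=\frac{1+\sigma}{1-\sigma}.$$

The resolvent of $A$ is $J_A=(I+A)^{-1}$, and the reflected resolvent is $R_A=2J_A-I$. The reflected resolvents of maximally monotone operators are exactly the nonexpansive maps on $\mathcal H$ [1]. We will use the midpoint identity

$$\Big\|u-\frac{y+z}2\Big\|^2=\frac12\|u-y\|^2+\frac12\|u-z\|^2-\frac14\|y-z\|^2. \tag{2.1}$$

### 2.2 Douglas–Rachford splitting algorithms

For $C=0$, the two variants iterate the maps

$$T=\tfrac12(I+R_AR_B),\qquad T'=\tfrac12(I+R_BR_A).$$

They are called DRS-$gf$ and DRS-$fg$ in [11]. A prime always marks an object that belongs to the swapped variant. We write $F$ and $F'$ for the fixed-point sets of $T$ and $T'$.

The dependence on the order is discussed in [7]. Bauschke and Moursi [2] showed that $R_A$ is an isometric bijection from $F'$ to $F$ with inverse $R_B$. They also proved that

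$$R_AT'^k=T^kR_A\quad\text{for all }k \tag{2.2}$$

when $A$ is affine, and that this fails in general. Yan and Yin [14] proved a corresponding equivalence for the two block orders of ADMM when one objective is quadratic. We know of no earlier comparison of the two runs, uniform in $k$, when both operators are nonlinear.

### 2.3 Davis–Yin splitting algorithms

For general $C$, we again write $T$ for the map iterated by (DYS), and $T'$ for the map with $A$ and $B$ exchanged. One step of $T$ from $z$ is described by

$$z=p+b,\quad p-x=a+b+c,\quad Tz=x+b,\qquad a\in Ax,\quad b\in Bp,\quad c=Cp. \tag{2.3}$$

One step of $T'$ from $w$ is described by

$$w=x'+a',\quad x'-p'=a'+b'+c',\quad T'w=p'+a',\qquad a'\in Ax',\quad b'\in Bp',\quad c'=Cx'. \tag{2.4}$$

We put $v=a+b$ and $v'=a'+b'$, so that $z-Tz=v+c$.

Except in Proposition 3.1 and Theorem 3.2, we assume that (1.1) has a solution. A *solution triple* is $(x^\star,a^\star,b^\star)$ with $a^\star\in Ax^\star$, $b^\star\in Bx^\star$ and $a^\star+b^\star+Cx^\star=0$. By (2.3) and (2.4), $F$ consists of the points $x^\star+b^\star$ and $F'$ of the points $x^\star+a^\star$.

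The vector $c^\star=Cx^\star$ is the same for all triples. Indeed, subtract the defining equations of two triples and take the inner product with $x_1^\star-x_2^\star$. Monotonicity and cocoercivity give $\ell^{-1}\|c_1^\star-c_2^\star\|^2\le0$. We can therefore define the nonexpansive map

$$\Phi z=R_Bz-c^\star,$$

which sends $x^\star+b^\star$ to $x^\star+a^\star$.

To *center* the problem at a triple, replace $A,B,C$ by $A(\cdot+x^\star)-a^\star$, $B(\cdot+x^\star)-b^\star$ and $C(\cdot+x^\star)-c^\star$. This translates the iterates of $T$ and $T'$ so that the two fixed points of the triple move to the origin. After centering, $\Phi z=p-b$, and the quantities

$$I_A=\langle a,x\rangle,\qquad I_B=\langle b,p\rangle,\qquad I_C=\langle c,p\rangle-\ell^{-1}\|c\|^2,\qquad E=\|v\|^2+\beta^{-1}\|c\|^2$$

are nonnegative. For DRS we take $\beta=0$ and omit all terms containing $c$.

The next lemma collects the one-step facts we need. Parts (i) and (ii) are essentially the averagedness of $T$ proved in [6].

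**Lemma 2.1.**

(i) *The map $T$ is nonexpansive. After centering,*

$$\|z\|^2-\|Tz\|^2=E+2(I_A+I_B+I_C), \tag{2.5}$$

$$(1+\beta)E=\|v+c\|^2+\beta\|v-\beta^{-1}c\|^2. \tag{2.6}$$

(ii) *After centering, $\|z-Tz\|^2\le(1+\beta)(\|z\|^2-\|Tz\|^2)$. For $m\ge1$,*

$$\|T^mz-T^{m+1}z\|\le\sqrt{(1+\beta)/m}\;\operatorname{dist}(z,F).$$

(iii) *We have $\operatorname{dist}(z,F)\le\operatorname{dist}(\Phi z,F')+4\|z-Tz\|$.*

*Proof.* By (2.3),

$$\|z\|^2-\|Tz\|^2=\|p-x\|^2+2\langle p-x,x+b\rangle=\|v+c\|^2+2\langle a,x\rangle+2\langle b,p\rangle+2\langle c,x\rangle .$$

Substituting $x=p-v-c$ in the last term and using $2/\ell=1+\beta^{-1}$ gives (2.5). The same computation applies to the difference of two steps, so $T$ is nonexpansive. Expanding the squares gives (2.6).

The first claim of (ii) follows from (2.5) and (2.6). For the second, center at the point of $F$ nearest to $z$, sum the first claim along the orbit, and use that the residuals are nonincreasing.

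For (iii), center at any triple. Since $\|\Phi z\|\le\|z\|$,

$$\|z\|(\|z\|-\|\Phi z\|)\le\|z\|^2-\|\Phi z\|^2=4I_B\le2(\|z\|^2-\|Tz\|^2)\le4\|z\|\,\|z-Tz\|.$$

Thus $\|z\|\le\|\Phi z\|+4\|z-Tz\|$. Now take the infimum over all triples. ∎

The lemma holds for $T'$ by symmetry, with $I_C'=\langle c',x'\rangle-\ell^{-1}\|c'\|^2$.

### 2.4 Discussion on performance measures

Tight analyses of DRS and DYS usually give the worst case over a class of operators; see, for example, [3, 8, 10, 11, 12]. Different variants can attain their worst cases on different instances, so such results do not compare the variants on one problem.

Fixing a common starting point does not give a useful comparison either, because a point can lie in $F$ and be far from $F'$. We therefore fix the instance and take the worst case over starting points only. Define

$$\varphi(K)=\sup_{z\notin F}\frac{\operatorname{dist}(T^Kz,F)}{\operatorname{dist}(z,F)},$$

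with $\varphi=0$ if $F=\mathcal H$. This function is nonincreasing, at most $1$, and submultiplicative.

We say that $T$ has *rate* $\delta>0$ with *overshoot* $M\ge1$ if $\varphi(K)\le Me^{-\delta K}$ for all $K$. We call convergence *slow* in the limit $\delta\to0$, and *without overshoot* in the limit $M\to1$.

For sublinear convergence, we fix a radius $\varrho>0$ and use

$$e_{\rm dist}(K)=\sup_{\operatorname{dist}(z,F)\le\varrho}\operatorname{dist}(T^Kz,F),\qquad e_{\rm res}(K)=\sup_{\operatorname{dist}(z,F)\le\varrho}\|T^Kz-T^{K+1}z\|.$$

Both are finite and nonincreasing. The functions $\varphi'$, $e'_{\rm dist}$ and $e'_{\rm res}$ are defined in the same way from $T'$, with the same radius. Every comparison below also holds with the two variants exchanged.

**Lemma 2.2.** *Suppose that $\varphi(K+m)\le\Psi(\varphi'(K))+\kappa/\sqrt m$ for all $K,m\ge1$, where $\Psi$ is nondecreasing on $[0,1]$. Fix $M\ge1$ and $t>\log M$ such that $q=\Psi(Me^{-t})\in(0,1)$. If $T'$ has rate $\delta$ with overshoot $M$, then, as $\delta\to0$, the map $T$ has rate $\big(t^{-1}\log(1/q)+o(1)\big)\delta$ with overshoot $1/q+o(1)$. The $o(1)$ terms depend only on $\delta,t,q,\kappa$.*

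*Proof.* Take $K=\lceil t/\delta\rceil$, $m=\lceil\delta^{-2/3}\rceil$ and $N=K+m$. Then $N\delta\to t$ and $\varphi(N)\le\tilde q:=q+\kappa\delta^{1/3}$. Once $\tilde q<1$, submultiplicativity gives $\varphi(k)\le\tilde q^{\lfloor k/N\rfloor}\le\tilde q^{-1}\tilde q^{k/N}$ for all $k$. ∎

## 3 Comparison of the two variants of DRS

Throughout this section, $C=0$.

### 3.1 The two runs stay close forever

The identity (2.2) fails because $R_A$ does not preserve midpoints. We compare the iterates of $T'$ with a running average of the reflected iterates of $T$. An average of points in the graph of a nonexpansive map satisfies the nonexpansiveness inequality up to an additive defect. This is a form of the transportation formula for enlargements [5], and a related idea appears in nonlinear ergodic theory [4]. The new point is that, for the weights chosen below, the defects telescope.

**Proposition 3.1.** *For $w\in\mathcal H$, let $w^k=T'^kw$, $z^k=T^kR_Aw$, $y^k=R_Bz^k$ and $r_k=\|z^k-z^{k+1}\|$. Starting from $\bar y^0=w$ and $\varepsilon_0=0$, define*

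$$\bar y^{k+1}=\tfrac12(\bar y^k+y^k),\qquad \xi^k=\bar y^k-\bar y^{k+1},\qquad \varepsilon_{k+1}=\tfrac12\varepsilon_k+\|\xi^k\|^2-r_k^2 .$$

*Let $V_k=\|w^k-\bar y^k\|^2+\varepsilon_k+2\|\xi^k\|^2$. Then, for all $k\ge0$,*

$$\|R_Aw^k-z^k\|^2\le V_k\qquad\text{and}\qquad V_{k+1}\le V_k-\mathcal S_k,$$

*where*

$$\mathcal S_k=\|w^k-w^{k+1}-\xi^k\|^2+\tfrac12\|\xi^k-(y^k-y^{k+1})\|^2+\big(r_k^2-\|y^k-y^{k+1}\|^2\big).$$

We first draw the consequences and then prove the proposition.

**Theorem 3.2 (Equivalence of the DRS variants).** *Let $A$ and $B$ be maximally monotone and let $w\in\mathcal H$. Put $r_k'=\|T'^kw-T'^{k+1}w\|$ and $r_k=\|T^kR_Aw-T^{k+1}R_Aw\|$. Then, for every $K\ge0$,*

$$\|R_AT'^Kw-T^KR_Aw\|^2+\frac14\sum_{k=0}^{K-1}(r_k'-r_k)^2\le2\|w-T'w\|^2 .$$

*Proof.* Let

$$t_1=\|w^k-w^{k+1}-\xi^k\|,\qquad t_2=\|\xi^k-(y^k-y^{k+1})\|,\qquad t_3=r_k-\|y^k-y^{k+1}\|.$$

Since $R_B$ is nonexpansive, $t_3\ge0$, and hence $t_3^2\le r_k^2-\|y^k-y^{k+1}\|^2$. The triangle and Cauchy–Schwarz inequalities give

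$$(r_k'-r_k)^2\le(t_1+t_2+t_3)^2\le4\big(t_1^2+\tfrac12t_2^2+t_3^2\big)\le4\mathcal S_k .$$

Also $\xi^0=\frac12(w-R_BR_Aw)=w-T'w$, so $V_0=2\|w-T'w\|^2$. Summing the inequalities of Proposition 3.1 finishes the proof. ∎

The bound depends only on the residual at the time the comparison starts. Starting it after a short initial phase makes the error small.

**Corollary 3.3.** *Let $e$ denote either $e_{\rm dist}$ or $e_{\rm res}$. For all $K,m\ge1$,*

$$\varphi'(K+m)\le\varphi(K)+\frac4{\sqrt m},\qquad e'(K+2m)\le e(K)+\frac{4\,e'(m)}{\sqrt m}.$$

*Proof.* Let $(w^k)$ be an orbit of $T'$ with residuals $r'_k$. Fix $n\ge0$ and put $z=R_Aw^n$. Then $\operatorname{dist}(z,F)\le\operatorname{dist}(w^0,F')$. Since $\|w^k-R_BR_Aw^k\|=2r_k'$ and $R_B$ maps $F$ to $F'$, Theorem 3.2 gives

$$\operatorname{dist}(w^{n+K},F')\le2r'_{n+K}+\operatorname{dist}(R_Aw^{n+K},F)\le\operatorname{dist}(T^Kz,F)+(2+\sqrt2)\,r_n' .$$

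We bound $r_n'$ by Lemma 2.1(ii). For $\varphi'$, take $n=m$ and use $r_m'\le\operatorname{dist}(w^0,F')/\sqrt m$. For $e'_{\rm dist}$, take $n=2m$ and use $r'_{2m}\le\operatorname{dist}(w^m,F')/\sqrt m$.

For $e'_{\rm res}$, take $n=m$ and let $r_k$ be the residuals of the orbit of $z$. By Theorem 3.2, some $k\in\{K,\dots,K+m-1\}$ satisfies $(r'_{m+k}-r_k)^2\le8(r_m')^2/m$. Residuals are nonincreasing, so $r'_{K+2m}\le r_K+\sqrt{8/m}\;r'_m$. ∎

**Corollary 3.4 (The DRS variants have the same rates).**

(i) *Let $e$ denote either $e_{\rm dist}$ or $e_{\rm res}$, and let $\nu>0$. If $e(K)=O(K^{-\nu})$, then $K^\nu e(K)$ and $K^\nu e'(K)$ have the same upper limit and the same lower limit.*

(ii) *For all $M\ge1$ and $\epsilon>0$ there are $\eta>0$ and $\tilde M\ge1$, independent of the instance, with the following property. If one variant has rate $\delta\le\eta$ with overshoot $M$, then the other has rate $\delta/(1+\epsilon)$ with overshoot $\tilde M$.*

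*Proof.* (i) Suppose $e(K)\le c_0K^{-\nu}$, and put $u(n)=n^\nu e'(n)$. For $n\ge3$, apply Corollary 3.3 with $m=\lfloor n/3\rfloor$ and $K=n-2m$. This gives

$$u(n)\le3^\nu c_0+4\cdot5^\nu m^{-1/2}u(m).$$

The coefficient of $u(m)$ is at most $1/2$ for large $n$, so $u$ is bounded by induction.

Now fix $\epsilon\in(0,1)$ and take $m=\lceil\epsilon K\rceil$. Then $e'(K+2m)\le e(K)+o(K^{-\nu})$. Since $e'$ is nonincreasing, the upper and lower limits of $K^\nu e'(K)$ are at most $(1+2\epsilon)^\nu$ times those of $K^\nu e(K)$. Let $\epsilon\to0$, and then exchange the variants.

(ii) Apply Lemma 2.2 with $\Psi(s)=s$ and $t$ large. Here $t^{-1}\log(1/q)=1-t^{-1}\log M$. ∎

*Proof of Proposition 3.1.* We claim that

$$\|R_Au-z^k\|^2\le\|u-\bar y^k\|^2+\varepsilon_k\qquad\text{for all }u\in\mathcal H. \tag{3.1}$$

For $k=0$, this is the nonexpansiveness of $R_A$. Assume it holds for $k$. Since $z^{k+1}=\frac12(z^k+R_Ay^k)$ and $\xi^k=\frac12(\bar y^k-y^k)$, two applications of (2.1) give

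$$\begin{aligned}\|R_Au-z^{k+1}\|^2&=\tfrac12\|R_Au-z^k\|^2+\tfrac12\|R_Au-R_Ay^k\|^2-r_k^2\\&\le\tfrac12\|u-\bar y^k\|^2+\tfrac12\|u-y^k\|^2+\tfrac12\varepsilon_k-r_k^2\\&=\|u-\bar y^{k+1}\|^2+\varepsilon_{k+1}.\end{aligned}$$

This proves (3.1). Taking $u=w^k$ gives the first assertion.

Next, $w^{k+1}-\bar y^{k+1}$ is the midpoint of $w^k-\bar y^k$ and $R_BR_Aw^k-R_Bz^k$. By (2.1), the nonexpansiveness of $R_B$, and (3.1),

$$\|w^{k+1}-\bar y^{k+1}\|^2\le\|w^k-\bar y^k\|^2+\tfrac12\varepsilon_k-\|w^k-w^{k+1}-\xi^k\|^2. \tag{3.2}$$

Finally, $\xi^{k+1}$ is the midpoint of $\xi^k$ and $y^k-y^{k+1}$, so

$$2\|\xi^{k+1}\|^2=\|\xi^k\|^2+\|y^k-y^{k+1}\|^2-\tfrac12\|\xi^k-(y^k-y^{k+1})\|^2. \tag{3.3}$$

Adding (3.2), (3.3) and the definition of $\varepsilon_{k+1}$ gives $V_{k+1}\le V_k-\mathcal S_k$. ∎

### 3.2 The error terms cannot be removed

Every nonexpansive map on $\mathbb R$ is the reflected resolvent of the subdifferential of a CCP function. Both examples below are therefore convex minimization problems.

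First let $R_Aw=|w|$, $R_B=I$ and $w=-1$. Then $\|w-T'w\|=1$ and $|R_AT'^Kw-T^KR_Aw|=1$ for all $K\ge1$. So the factor $\sqrt2$ in the bound on the distance between the runs cannot be lowered below $1$.

Next let $R_Bz=\min\{z,z/2\}$ and $R_A=-R_B$. Then $Tz=\frac38\max\{z,0\}$ and $T'w=\frac14w$. Fast linear rates can thus differ, and Corollary 3.4(ii) needs the restriction to small $\delta$.

## 4 Comparison of the two variants of DYS

Throughout this section, $0<\ell<2$.

### 4.1 Upper bound on the speed-up

The two DYS variants evaluate $C$ at different points, so their runs can drift apart. The next proposition bounds the squared drift by $\beta$ times the progress made by one of the runs.

**Proposition 4.1.** *Let $z,w\in\mathcal H$ and $r=\|z-Tz\|$. Put $z^k=T^k(2Tz-z)$ and $w^k=T'^kw$. Then, for all $z^\star\in F$ and $K\ge0$,*

$$\|w^K-\Phi z^K\|\le\Big(\|w-\Phi z\|^2+\beta\big(\|z-z^\star\|^2-\|z^K-z^\star\|^2\big)+2(1+\beta)r^2\Big)^{1/2}+6r .$$

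Starting from $2Tz-z$ makes the identities in the proof exact, and it changes the orbit of $z$ very little. Indeed, $\|z^0-z\|=2r$ and $\|z^0-Tz\|=r$, so nonexpansiveness gives

$$\|z^K-T^Kz\|\le2r,\qquad\|z^K-Tz^K\|\le3r. \tag{4.1}$$

Let $z^\star$ be the point of $F$ nearest to $z$, and write $d=\operatorname{dist}(z,F)$ and $t=\operatorname{dist}(z^K,F)$. Proposition 4.1, Lemma 2.1(iii) and (4.1) then give

$$t\le\operatorname{dist}(w^K,F')+\Big(\|w-\Phi z\|^2+\beta(d^2-t^2)+2(1+\beta)r^2\Big)^{1/2}+18r. \tag{4.2}$$

The natural choice $w=\Phi z$ does not give the best constant. We instead start the second run partway between $\Phi z$ and a fixed point.

**Theorem 4.2 (Comparison of the DYS variants).** *For every solvable instance of (1.1) and all $K,m\ge1$,*

$$\varphi(K+m)\le\frac{\varphi'(K)+\sigma}{1+\sigma\varphi'(K)}+\frac{22}{(1-\sigma^2)\sqrt m}.$$

*Proof.* Take a starting point outside $F$, and rescale the norm so that its distance to $F$ is $1$. Let $z$ be its $m$-th iterate. Then $d\le1$, and $r\le\sqrt{(1+\beta)/m}$ by Lemma 2.1(ii). Center at the point of $F$ nearest to $z$, so that $\|\Phi z\|\le1$. Put

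$$\psi=\varphi'(K),\qquad s=\frac1{1+\sigma\psi},\qquad t_0=s(\psi+\sigma),\qquad w=s\,\Phi z .$$

Then $\operatorname{dist}(w^K,F')\le s\psi$ and $\|w-\Phi z\|\le1-s=s\sigma\psi$. Also $1-t_0^2=s^2(1-\sigma^2)(1-\psi^2)$, and hence

$$(1-s)^2+\beta(1-t_0^2)=s^2\sigma^2 .$$

If $t>t_0$, then (4.2) gives

$$t\le s\psi+\big(s^2\sigma^2+2(1+\beta)r^2\big)^{1/2}+18r\le t_0+\big(18+\sqrt{2(1+\beta)}\big)r .$$

The last bound also holds if $t\le t_0$. By (4.1),

$$\operatorname{dist}(T^Kz,F)\le t+2r\le t_0+\frac{22(1+\beta)}{\sqrt m}.$$

Since $1+\beta=1/(1-\sigma^2)$, the theorem follows. ∎

**Corollary 4.3.** *All constants below are independent of the instance.*

(i) *Let $N$ and $N'$ be the smallest $K\ge1$ with $\varphi(K)\le1/2$ and $\varphi'(K)\le1/2$, respectively, or $\infty$ if there is none. Then $N\le\kappa_\sigma N'$, where $\kappa_\sigma$ depends only on $\sigma$.*

(ii) *For every $\epsilon>0$ there is $\eta=\eta(\epsilon,\sigma)>0$ with the following property. If one variant has rate $\delta\le\eta$ with overshoot $1+\eta$, then the other has rate $\delta/(\chi+\epsilon)$ with overshoot $1+\epsilon$.*

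(iii) *There is $q=q(\sigma)<1$ such that, for all $k\ge0$ and $j,K\ge1$,*

$$e_{\rm dist}(k+jK)\le\max\{2e'_{\rm dist}(K),\,q^je_{\rm dist}(k)\}.$$

*In particular, for each $\nu>0$, we have $e_{\rm dist}(K)=O(K^{-\nu})$ if and only if $e'_{\rm dist}(K)=O(K^{-\nu})$.*

*Proof.* Let $\Psi(s)=(s+\sigma)/(1+\sigma s)$. This function is increasing, $\Psi(1)=1$, and its derivative at $1$ is $1/\chi$.

(i) Choose $m=m(\sigma)$ so that $q_0=\Psi(1/2)+22(1+\beta)/\sqrt m<1$, and choose $j$ with $q_0^j\le1/2$. Theorem 4.2 and submultiplicativity give $N\le j(N'+m)\le j(1+m)N'$.

(ii) As $t\to0$, we have $t^{-1}\log(1/\Psi(e^{-t}))\to1/\chi$. Choose $t$ small, and then $M\in(1,e^t)$ close to $1$, so that $q=\Psi(Me^{-t})$ satisfies

$$t^{-1}\log(1/q)>1/(\chi+\epsilon)\qquad\text{and}\qquad1/q<1+\epsilon .$$

Lemma 2.2 gives the claim for all sufficiently small $\eta\le M-1$.

(iii) Let $d=\operatorname{dist}(z,F)\le\varrho$ and $d_K=\operatorname{dist}(T^Kz,F)$, and suppose that $d_K>qd$. Then $r^2\le(1+\beta)(1-q^2)d^2$ by Lemma 2.1(ii), and the quantity $t$ in (4.2) satisfies $t\ge qd-2r$ by (4.1). With $w=\Phi z$, (4.1) and (4.2) give

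$$d_K\le e'_{\rm dist}(K)+\big(\beta(d^2-t^2)+2(1+\beta)r^2\big)^{1/2}+20r .$$

If $q=q(\sigma)$ is close enough to $1$, the last two terms add up to at most $qd/2\le d_K/2$. So in all cases $d_K\le\max\{2e'_{\rm dist}(K),qd\}$. Iterating $j$ times proves the inequality.

Now suppose $e'_{\rm dist}(K)=O(K^{-\nu})$. Choose $j$ with $q^j\le2^{-\nu}$, and take $K=2^i$ and $k=jK$. The inequality shows that $k^\nu e_{\rm dist}(k)$ is bounded along $k=j2^i$. By monotonicity it is bounded for all $k$. ∎

*Proof of Proposition 4.1.* Center at $z^\star$ and put $z^{-1}=z$. For $k\ge-1$, let $p^k,x^k,a^k,b^k,c^k,v^k,E^k,I_A^k,I_B^k,I_C^k$ be the quantities of a step (2.3) taken from $z^k$. Define

$$y^k=\Phi z^k,\qquad D^k=\|z^k\|^2-\|Tz^k\|^2,\qquad G^k=(1+\beta)E^k+2I_A^k+2I_C^k .$$

By (2.3) and (2.5),

$$\|y^k\|^2=\|z^k\|^2-4I_B^k,\qquad G^k+2I_B^k=D^k+\beta E^k. \tag{4.3}$$

For any sequence $(u^k)_{k\ge-1}$ of vectors or numbers, define its running average by

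$$\bar u^0=u^{-1},\qquad\bar u^{k+1}=\tfrac12(\bar u^k+u^k).$$

Thus $\bar u^k$ is a convex combination of $u^{-1},\dots,u^{k-1}$, with weights that do not depend on the sequence.

*Step 1: the averaged run.* By (2.3), $2Tz^k-z^k=x^k-a^k-c^k$ and $y^k=x^k+a^k+c^k$. Hence $z^0=x^{-1}-a^{-1}-c^{-1}$, and $z^{k+1}$ is the midpoint of $z^k$ and $x^k-a^k-c^k$ for $k\ge0$. It follows that

$$z^k=\bar x^k-\bar a^k-\bar c^k,\qquad\bar y^k=\bar x^k+\bar a^k+\bar c^k\qquad(k\ge0). \tag{4.4}$$

Let $\xi^k=\bar y^k-\bar y^{k+1}=\frac12(\bar y^k-y^k)$. Since $\bar y^k+z^k=2\bar x^k$ and $y^k+z^k=2p^k$, we have $\xi^k=\bar x^k-p^k$.

The map $\Phi$ is nonexpansive. Therefore $\|\xi^0\|\le\frac12\|z^{-1}-z^0\|=\|v^{-1}+c^{-1}\|$, and $\|y^k-y^{k+1}\|\le\|v^k+c^k\|$ for $k\ge0$. Moreover, $\xi^{k+1}$ is the midpoint of $\xi^k$ and $y^k-y^{k+1}$. By induction, $\|\xi^k\|^2$ is at most the $k$-th running average of $\|v^j+c^j\|^2$.

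With (4.1), this gives $\|\xi^k\|\le3r$. With (2.6) and the convexity of the squared norm, it gives

$$\|\xi^k\|^2+\beta\|\bar v^k-\beta^{-1}\bar c^k\|^2\le(1+\beta)\bar E^k. \tag{4.5}$$

*Step 2: the inner product of the two runs.* Fix $k\ge0$ and omit the superscript $k$ where no confusion arises. Primed quantities belong to the step (2.4) taken from $w^k$. Let

$$\Delta=\langle w^k,\bar y^k\rangle-\langle w^{k+1},\bar y^{k+1}\rangle=\langle x'-p',\bar y\rangle+\langle p'+a',\xi\rangle .$$

By (2.4) and (4.4), $b'+c'=x'-p'-a'$ and $b=\xi-\bar a-\bar c$. Substituting these two relations verifies that

$$\Delta=\langle x'-p',\xi\rangle+\langle a',\bar x\rangle+\langle\bar a+\bar c,x'\rangle+\langle b'+c',p\rangle+\langle b,p'\rangle .$$

Now use $x'-p'=v'+c'$, $\ \xi+p=\bar x=\bar p-\bar v-\bar c$, and $2/\ell=1+\beta^{-1}$. We obtain the equality

$$\begin{aligned}\Delta={}&\langle v',\xi\rangle-\langle c',\bar v-\beta^{-1}\bar c\rangle+\big[\langle a',\bar x\rangle+\langle\bar a,x'\rangle\big]+\big[\langle b',p\rangle+\langle b,p'\rangle\big]\\&+\big[\langle c',\bar p\rangle+\langle\bar c,x'\rangle-2\ell^{-1}\langle c',\bar c\rangle\big].\end{aligned} \tag{4.6}$$

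The monotonicity of $A$ gives $\langle a',x^j\rangle+\langle a^j,x'\rangle\le I_A'+I_A^j$ for every $j$. Averaging over $j$ bounds the first bracket by $I_A'+\bar I_A$. The monotonicity of $B$ bounds the second bracket by $I_B'+I_B$. The cocoercivity of $C$ between $x'$ and $p^j$, averaged over $j$, bounds the third bracket by $I_C'+\bar I_C$. By Young's inequality and (4.5),

$$2\langle v',\xi\rangle-2\langle c',\bar v-\beta^{-1}\bar c\rangle\le E'+(1+\beta)\bar E .$$

We add these bounds and apply (2.5) to $T'$. This gives

$$2\Delta\le\|w^k\|^2-\|w^{k+1}\|^2+\bar G^k+2I_B^k. \tag{4.7}$$

*Step 3: telescoping.* For $k\ge0$, define

$$W^k=\|z^k\|^2-\|\bar y^k\|^2+2\bar G^k,\qquad V^k=\|w^k-\bar y^k\|^2+W^k .$$

Thus $V^k=\|w^k\|^2-2\langle w^k,\bar y^k\rangle+\|z^k\|^2+2\bar G^k$. Since $2\bar G^{k+1}-2\bar G^k=G^k-\bar G^k$, (4.7) and (4.3) give

$$V^{k+1}-V^k\le G^k+2I_B^k-D^k=\beta E^k .$$

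By (2.1), $\|z^0\|^2=\|z\|^2-2D^{-1}+2r^2$. Together with (4.3), this gives $W^0=2r^2+2\beta E^{-1}$. The inequality $\|\bar y^{k+1}\|^2\le\frac12\|\bar y^k\|^2+\frac12\|y^k\|^2$ and (4.3) give $W^{k+1}\ge\frac12W^k+\beta E^k$. Hence $W^k\ge0$ for all $k$.

Using $E^k\le D^k$, we conclude that

$$\begin{aligned}\|w^K-\bar y^K\|^2\le V^K&\le\|w-\Phi z\|^2+2r^2+\beta\big(2D^{-1}+\|z^0\|^2-\|z^K\|^2\big)\\&=\|w-\Phi z\|^2+\beta\big(\|z\|^2-\|z^K\|^2\big)+2(1+\beta)r^2 .\end{aligned}$$

Finally, $\|\bar y^K-\Phi z^K\|=2\|\xi^K\|\le6r$. ∎

### 4.2 Tightness of the constant

The next result shows that $\chi$ cannot be replaced by a smaller number in Corollary 4.3(ii).

**Theorem 4.4 (Worst-case example).** *For every $\ell\in(0,2)$ there is a sequence of linear instances of (1.1) on $\mathbb R^4$, with $F=F'=\{0\}$, such that*

$$e^{-\delta K}\le\varphi(K)\le Me^{-\delta K},\qquad e^{-\delta'K}\le\varphi'(K)\le Me^{-\delta'K}\qquad\text{for all }K,$$

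*where $M\to1$, $\delta'\to0$ and $\delta'/\delta\to\chi$ along the sequence.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$, equipped with the real part of the Hermitian inner product. Let $\mathbf e_1,\mathbf e_2$ be the standard basis. Fix $\omega\in(0,\pi/2)$, and let $\theta>0$ be small. The $O(\cdot)$ terms below refer to $\theta\to0$ with $\omega$ fixed. Put

$$u=\begin{pmatrix}\cos\omega\\\sin\omega\end{pmatrix},\qquad u'=\begin{pmatrix}-\cos\omega\\\sin\omega\end{pmatrix},\qquad Q=-\frac{i\sigma\theta}{\sin\omega}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Define the operators by

$$R_B=e^{i\theta}u'u^*,\qquad R_A=e^{i\theta}u\,(u')^*,\qquad C=Q(I+Q/\ell)^{-1}.$$

The first two maps are nonexpansive, so $A$ and $B$ are maximally monotone. If $c=Cp$, then $p=Q^{-1}c+c/\ell$. Since $Q$ is skew-Hermitian, $\langle c,p\rangle=\|c\|^2/\ell$. Thus $C$ is $1/\ell$-cocoercive and $I_C=0$.

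We have

$$T=\tfrac12(I+e^{2i\theta}uu^*)-J_ACJ_B .$$

At $\theta=0$, this matrix is Hermitian with eigenvalues $1$ and $1/2$. For small $\theta$, it therefore has an eigenbasis of condition number $1+O(\theta)$. Let $\lambda$ be its eigenvalue near $1$, with unit eigenvector $z=u+O(\theta)$. Then

$$|\lambda|^K\le\|T^K\|\le(1+O(\theta))|\lambda|^K\qquad\text{for all }K .$$

At $\theta=0$, we have $J_Bu=J_A^*u=\sin\omega\,\mathbf e_2$. Since $\mathbf e_2^*Q\mathbf e_2=0$, first-order perturbation of a simple eigenvalue gives $\lambda=1+i\theta+O(\theta^2)$.

We compute $|\lambda|$ to second order from (2.5). In the step (2.3) taken from $z$,

$$p=\sin\omega\,\mathbf e_2+O(\theta),\qquad c=-i\sigma\theta\,\mathbf e_1+O(\theta^2),\qquad v=(1-\lambda)z-c=-i\theta(u-\sigma\mathbf e_1)+O(\theta^2).$$

Since $\sigma^2/\beta=1-\sigma^2$, this gives $E=(2-2\sigma\cos\omega)\theta^2+O(\theta^3)$.

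Let $\Pi=I-uu^*$ and $\Pi'=I-u'(u')^*$. Applying $\Pi$ to $Tz=\lambda z$ gives $(2\lambda-1)\Pi z=-\Pi c$. Therefore

$$4I_B=\|z\|^2-\|R_Bz\|^2=\|\Pi z\|^2=\sigma^2\theta^2\sin^2\omega+O(\theta^3).$$

In the same way,

$$4I_A=\|\Pi'(R_Bz-c)\|^2=\|\Pi'c\|^2=\sigma^2\theta^2\sin^2\omega+O(\theta^3).$$

By (2.5),

$$1-|\lambda|^2=(2-2\sigma\cos\omega+\sigma^2\sin^2\omega)\,\theta^2+O(\theta^3).$$

Swapping $A$ and $B$ exchanges $u$ and $u'$, which changes only the sign of $\cos\omega$. So both spectral radii are below $1$, and $F=F'=\{0\}$. With $\delta=-\log|\lambda|$ and $\delta'=-\log|\lambda'|$,

$$\lim_{\theta\to0}\frac{\delta'}{\delta}=\frac{2+2\sigma\cos\omega+\sigma^2\sin^2\omega}{2-2\sigma\cos\omega+\sigma^2\sin^2\omega}.$$

The right-hand side tends to $\chi$ as $\omega\to0$. ∎

### 4.3 A constant-factor speed-up in convex minimization

The operators in Theorem 4.4 are not subdifferentials. We now show that Corollary 3.4(ii) fails for DYS even in convex minimization.

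**Theorem 4.5 (Convex example).** *Let $0<\alpha L<2$. For every small $\theta>0$ there are CCP functions $f,g$ and an $L$-smooth convex function $h$ on $\mathbb R^2$ such that, uniformly in $z\in\mathbb R^2$ and $K\ge0$,*

$$\|T^Kz\|=(1+O(\theta))\,e^{-\delta K}\|z\|,\qquad\|T'^Kz\|=(1+O(\theta))\,e^{-\delta'K}\|z\|,$$

*where $\delta=(8-\alpha L)\theta^2+O(\theta^4)$ and $\delta'=(8+\alpha L)\theta^2+O(\theta^4)$.*

*Proof.* Define

$$H(s,t)=\begin{cases}s^2,&|t|\le|s|,\\ s^2+\frac12(|t|-|s|)^2,&|s|\le|t|\le3|s|,\\ \frac13t^2,&|t|\ge3|s|.\end{cases}$$

At $(1,1)$, the two adjacent pieces have value $1$ and gradient $(2,0)$. At $(1,3)$, they have value $3$ and gradient $(0,2)$. By homogeneity and symmetry, $H$ is continuously differentiable.

On each sector, $H(\theta s,t)$ is a convex quadratic whose Hessian has trace at most $1+3\theta^2$. Hence

$$h(s,t)=\frac{L}{1+3\theta^2}\,H(\theta s,t)$$

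is convex and $L$-smooth.

Let $u$ and $u'$ be the unit vectors in the directions $(1,-3\theta)$ and $(1,\theta)$. The angle from $u$ to $u'$ is $\omega=4\theta+O(\theta^3)$. Let $g$ and $f$ be the indicator functions of the lines $\mathbb Ru$ and $\mathbb Ru'$, respectively. The gradients above give

$$\gamma:=\alpha\langle\nabla h(u),u'\rangle=-2\ell\theta^2+O(\theta^4),\qquad\gamma':=\alpha\langle\nabla h(u'),u\rangle=2\ell\theta^2+O(\theta^4).$$

The map $\nabla h$ is linear on each line through the origin, so $T$ and $T'$ are linear. Let $\perp$ denote rotation by a right angle. Then $Tu=(\cos\omega-\gamma)u'$ and $Tu^\perp=\cos\omega\,(u')^\perp$. In the basis $(u,u^\perp)$,

$$T=\begin{pmatrix}\cos\omega&-\sin\omega\\\sin\omega&\cos\omega\end{pmatrix}\begin{pmatrix}\cos\omega-\gamma&0\\0&\cos\omega\end{pmatrix}.$$

Define $\delta$ by

$$e^{-2\delta}=\det T=1-(16-2\ell)\theta^2+O(\theta^4).$$

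The quadratic form $q(z)=\det(z,Tz)$ satisfies $q(Tz)=e^{-2\delta}q(z)$ and $q(z)=(\sin\omega+O(\theta^2))\|z\|^2$. This proves the claim for $T$. The proof for $T'$ is the same, with $-\omega$ and $\gamma'$ in place of $\omega$ and $\gamma$. ∎

### 4.4 Discussion: comparison between DRS and DYS

The speed-up of Theorem 4.5 cannot be detected on quadratic models. Suppose that $f$, $g$ and $h$ are convex quadratics, with $f$ and $g$ possibly restricted to affine subspaces. After centering, $J_A$, $J_B$ and $C$ are linear and self-adjoint. Since

$$T=I-J_A-J_B+J_A(2I-C)J_B,$$

we get $T'=T^*$. A linear nonexpansive map and its adjoint have the same fixed subspace. If $P$ is the projector onto it, then $\varphi(K)=\|T^K-P\|=\varphi'(K)$ for all $K$. The example works because $\langle\nabla h(u),u'\rangle\ne\langle\nabla h(u'),u\rangle$, which cannot happen for a quadratic form.

The results also apply to methods derived from DRS and DYS. The two block orders of ADMM are the two variants of DRS applied to the dual problem [7, 14]. Section 3 compares them without assuming that either objective is quadratic. Under the strict step-size conditions of [13], PD3O and PDDY are the two variants of DYS in a product space with a modified metric. Theorem 4.2 therefore compares these two methods in that metric.

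## 5 Conclusion

We compared the two orders of DRS and DYS on each individual problem. The two DRS variants follow each other up to an error proportional to the initial residual. They have the same sublinear rates and asymptotically the same slow linear rates. For DYS, a swap can change the speed by a constant factor, but by no more. For slow linear convergence without overshoot, the largest factor is exactly $(\sqrt2+\sqrt{\alpha L})/(\sqrt2-\sqrt{\alpha L})$. The difference between DRS and DYS that appears in [11] as at most one iteration can thus amount to a fixed fraction of all iterations.

Two questions remain open. For convex minimization, we have shown only that the largest factor lies between $(8+\alpha L)/(8-\alpha L)$ and the constant above. We have also shown that Theorem 4.2 is sharp only as $\varphi'(K)\to1$, so the best factor under a large overshoot is not determined.

## References

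[1] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2nd edition, 2017.

[2] H. H. Bauschke and W. M. Moursi. On the order of the operators in the Douglas–Rachford algorithm. *Optimization Letters*, 10, 2016.

[3] L. Briceño-Arias, F. Roldán, and A. Taylor. Douglas–Rachford algorithm with relaxed resolvents. arXiv:2611.21377, 2026.

[4] R. E. Bruck. A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces. *Israel Journal of Mathematics*, 32, 1979.

[5] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. ε-Enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*. Kluwer, 1999.

[6] D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued and Variational Analysis*, 25, 2017.

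[7] J. Eckstein. *Splitting Methods for Monotone Operators with Applications to Parallel Optimization*. PhD thesis, MIT, 1989.

[8] J. Lee, S. Yi, and E. K. Ryu. Convergence analyses of Davis–Yin splitting via scaled relative graphs. *SIAM Journal on Optimization*, 35, 2025.

[9] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16, 1979.

[10] K. Liu and J. Hu. Sharp last-iterate objective bounds for Douglas–Rachford splitting. arXiv:2612.01305, 2026.

[11] E. D. H. Nguyen, J. J. Suh, X. Jiang, and S. Ma. Exact worst-case convergence rates for Douglas–Rachford and Davis–Yin splitting methods. arXiv:2506.23475, 2025.

[12] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM Journal on Optimization*, 30, 2020.

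[13] A. Salim, L. Condat, K. Mishchenko, and P. Richtárik. Dualize, split, randomize: toward fast nonsmooth optimization algorithms. *Journal of Optimization Theory and Applications*, 195, 2022.

[14] M. Yan and W. Yin. Self equivalence of the alternating direction method of multipliers. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.
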